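\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\ex}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\hex}[1]{\hat{\mathbb{E}}\!\left[#1\right]}
\newcommand{\hstd}[1]{\hat{\mathrm{Std}}\!\left(#1\right)}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}

\title{A Short Proof of the Sample Based One-Sided Vysochanskij--Petunin Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the concentration inequality of Priore and Oishi, which bounds the probability that a new draw exceeds the mean of $N$ i.i.d.\ samples by $\lambda$ sample standard deviations. The inequality assumes that the samples are almost surely not all equal, that a standardized sample value is unimodal, and that $\lambda$ is above an explicit threshold. The original argument invokes the Vysochanskij--Petunin inequality and uses unimodality at sample size $N+1$. We replace both that argument and the inequality it invokes with one application of Cauchy--Schwarz and one polynomial identity, relying only on the fact that unimodal laws are mixtures of uniform laws. A short additional step covers unimodality at sample size $N$, which is the hypothesis in the original statement. The constants and the range of $\lambda$ are unchanged.
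\end{abstract}

\section{Introduction}

A controller designed from recorded disturbances must remain safe under a disturbance that was not recorded. The scenario approach \cite{Calafiore} addresses this by imposing one constraint for each sample. A cheaper alternative is to keep a margin of several sample standard deviations from each constraint boundary. Priore and Oishi \cite[Thm.~1]{PO} bounded the risk that such a margin leaves under a unimodality condition, and based a control method for linear Gaussian systems on that bound.

Tail bounds with estimated moments go back at least to Saw, Yang, and Mo \cite{Saw}. Later work includes a multivariate version \cite{Stellato} and one-sided versions \cite{Troffaes,PO2}. These results do not exploit unimodality. Their central idea, which both \cite{PO} and this paper use, is to pool the new draw with the samples and appeal to symmetry. In \cite{PO,PO2}, pooling is carried out with update formulas for the mean and variance, followed by a triangle inequality.

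For known moments, unimodality gains a factor of $4/9$ at large thresholds. This is the Vysochanskij--Petunin inequality \cite{VP}; see \cite{DJ,Pukelsheim} for later proofs. Its one-sided form appears in \cite{Mercadier} and \cite[Thm.~5.2]{Ion}. The usual derivation passes from Gauss's inequality to the two-sided bound and then to the one-sided bound, while the direct derivation in \cite{Ion} is described there as laborious. Recently, Grechuk and Zabarankin \cite[App.~A]{GZ} treated two-sided deviations from the mean by clipping the variable and majorizing the tail of each uniform component by a quadratic. We use the same two devices, with a majorant suited to an uncentered second moment.

Our contribution is a {\em short proof} of \cite[Thm.~1]{PO} at {\em full strength} that assumes no tail bound for unimodal laws. It also closes a small gap: the theorem assumes unimodality for $N$ samples, but its proof in \cite{PO} uses unimodality for $N+1$ samples. We show that either hypothesis suffices. The statements of our two lemmas are known \cite{Mercadier,Ion,Jus}, and we prove both in full.

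Section \ref{sec:prelim} fixes notation and assumptions. Section \ref{sec:methods} states the theorem and explains the argument, Section \ref{sec:results} compares it with the original, and Section \ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\section{Preliminary and Problem Setup} \label{sec:prelim}

Bold letters are random variables, and $N$ is the sample size called $N_s$ in \cite{PO}. The mean $\mu$ and standard deviation $\sigma$ of a finite list are computed with the length of the list as divisor, so $\mu^2+\sigma^2$ is the average of the squared entries. If $\sigma>0$, the {\em standard score} of an entry $y$ is $(y-\mu)/\sigma$. Applying an increasing affine map to the list does not change its standard scores.

\begin{defn}[Unimodality]
A real random variable is unimodal with mode $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. An atom at $m$ is allowed.
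\end{defn}

It is immediate from the definition that clipping moves the mode. If $\by$ is unimodal with mode $m$, then $\min(\by,c)$ for $c<m$, and $\max(\by,c)$ for $c>m$, are unimodal with mode $c$.

We use Khintchine's representation \cite{Khintchine}, \cite[Lem.~A.1]{Ion}: a unimodal variable with mode $m$ has the law of
\begin{equation} \label{eq:khintchine}
    m+\bu\,(\bw-m)
\end{equation}
for some random variable $\bw$ and an independent $\bu$ that is uniform on $[0,1]$. In other words, it is uniform on the segment between $m$ and a random endpoint $\bw$.

\subsection{Problem Formulation}

\begin{assm} \label{assm:samples}
The real random variables $\bx,\bx^{[1]},\dots,\bx^{[N]}$ are i.i.d., with $N\geq2$. The list $\bx^{[1]},\dots,\bx^{[N]}$ has mean $\hex{\bx}$ and standard deviation $\hstd{\bx}$, and $\hstd{\bx}>0$ almost surely.
\end{assm}

For $M\in\{N,N+1\}$, let $\bz_M$ be the standard score of $\bx$ in the list
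\begin{equation} \label{eq:list}
    \bx,\ \bx^{[1]},\ \dots,\ \bx^{[M-1]}.
\end{equation}
It is defined almost surely. The $M$ standard scores of this list are identically distributed, their sum is $0$, and the sum of their squares is $M$. Therefore
\begin{equation} \label{eq:moments}
    \ex{\bz_M}=0, \qquad \ex{\bz_M^2}=1.
\end{equation}

\begin{assm} \label{assm:unimodal}
The variable $\bz_M$ is unimodal for at least one $M\in\{N,N+1\}$.
\end{assm}

Since $\bz_N$ has the law of $(\bx^{[i]}-\hex{\bx})/\hstd{\bx}$, the case $M=N$ is the hypothesis stated in \cite[Thm.~1]{PO}. The case $M=N+1$ is the one used in its proof.

\begin{prob} \label{prob:1}
Given Assumptions \ref{assm:samples}--\ref{assm:unimodal} and a fixed $\lambda>0$, bound
\begin{equation}
    P(\lambda)=\pr{\bx-\hex{\bx}\geq\lambda\,\hstd{\bx}},
\end{equation}
where the probability is over both the samples and the new draw.
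\end{prob}

\section{Methods} \label{sec:methods}

\subsection{The Sample Based Concentration Inequality}

\begin{thm}[{\cite[Thm.~1]{PO}}] \label{thm:main}
Under Assumptions \ref{assm:samples}--\ref{assm:unimodal},
\begin{equation} \label{eq:main}
    P(\lambda)\leq f(\lambda):=\frac{4(\sqrt{N+1}+\lambda)^2}{9\left(\lambda^2N+(\sqrt{N+1}+\lambda)^2\right)}
\end{equation}
whenever
\begin{equation} \label{eq:range}
    \lambda>\frac{\sqrt{5(N+1)}}{\sqrt{3N}-\sqrt5}.
\end{equation}
\end{thm}

The proof, given in Appendix \ref{appx:proof}, rests on two observations.

First, suppose the new draw lies at least $\lambda$ sample standard deviations above the sample mean. Then an increasing affine map sends it to $1$ and sends the samples to numbers whose squares sum to at most $N/(1+\lambda^2)$. By Cauchy--Schwarz, the entry $1$ has a large standard score in any list with a small mean square. Dropping a sample cannot increase a sum of squares, so this handles both values of $M$ together. The map is the one used in the textbook proof of Cantelli's inequality \cite[eq.~(2.6)]{Ion}, and the estimate is a form of the familiar extremal description of leverage in linear regression.

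Second, the tail probability of each uniform segment in \eqref{eq:khintchine} is bounded by an affine function of its second moment, with coefficients that depend only on the mode. Averaging over the segments gives the factor $4/9$.

These observations prove the theorem for $M=N+1$. For $M=N$ they leave only large values of $\lambda$, where the event forces $\bz_N$ close to the end of its range and Markov's inequality finishes the proof.

\subsection{A Tighter Bound From the Same Proof}

\begin{cor} \label{cor:tight}
If Assumption \ref{assm:samples} holds, $\bz_{N+1}$ is unimodal, and $\lambda$ satisfies \eqref{eq:range}, then
\begin{equation} \label{eq:tight}
    P(\lambda)\leq g(\lambda):=\frac{4}{9(N+1)}\left(1+\frac{N}{1+\lambda^2}\right),
\end{equation}
and $g(\lambda)<f(\lambda)$.
\end{cor}

\begin{proof}
Take $M=N+1$ in the proof of Theorem \ref{thm:main}. Then $\zeta>\kappa$ by \eqref{eq:compare}, so \eqref{eq:pool} and Lemma \ref{lem:vp} give $P(\lambda)\leq 4/(9(1+\zeta^2))=g(\lambda)<f(\lambda)$.
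\end{proof}

\section{Results} \label{sec:results}

\subsection{Comparison With the Original Proof}

The argument in \cite{PO} treats $M=N+1$. It cites the two-sided Vysochanskij--Petunin inequality, whose standard proof in turn uses Gauss's inequality, and optimizes a shift to obtain a one-sided bound \cite[Lem.~5]{PO}. The proof of Lemma \ref{lem:vp}, which comes down to the identity \eqref{eq:identity}, replaces all three stages.

The original argument then transfers this bound to the new draw through two update formulas and a chain of transformations of the event \cite[eqs.~(51)--(52)]{PO}. The single estimate \eqref{eq:meansquare} replaces that calculation. The pooled mean and variance are never computed.

Lemma \ref{lem:bounded} and Step 3 of our proof have no counterpart in \cite{PO}. They are needed only for $M=N$. The distinction does not affect the Gaussian application in \cite{PO}, where $\bz_M$ is unimodal for every $M\geq4$ \cite[Lem.~1]{PO}.

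\subsection{Comparison With the Original Bound}

Avoiding the triangle inequality also reduces conservatism when $\bz_{N+1}$ is unimodal. For example, $N=99$ and $\lambda=3$ give $f(\lambda)\approx0.0709$ and $g(\lambda)\approx0.0484$. Like $f$, the function $g$ is convex on the range \eqref{eq:range}. Indeed, \eqref{eq:range} implies $\lambda>1$, and $1/(1+\lambda^2)$ is convex there.

\section{Conclusion} \label{sec:conclusion}

We proved the sample based inequality of Priore and Oishi, with its original constants and range, from Khintchine's representation and elementary estimates. The proof applies when the standard score is unimodal at either sample size $N$ or $N+1$. In the second case it yields a strictly smaller bound.

\appendix

\subsection{Proof of Theorem \ref{thm:main}} \label{appx:proof}

We begin with a direct proof of the one-sided Vysochanskij--Petunin inequality.

\begin{lem} \label{lem:vp}
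If $\bz$ is unimodal with mean $0$ and variance $1$, and $\kappa\geq\sqrt{5/3}$, then $\pr{\bz\geq\kappa}\leq\frac{4}{9(1+\kappa^2)}$.
\end{lem}

\begin{proof}
Put $p=\pr{\bz\geq\kappa}$, $v=1/(1+\kappa^2)\leq3/8$, and $\by=v(1+\kappa\bz)$. Then $\by$ is unimodal, $\pr{\by\geq1}=p$, and $\ex{\by^2}\leq v$. These three properties survive if we replace $\by$ by $\max(\by,0)$ when its mode is below $0$, or by $\min(\by,1)$ when its mode is above $1$. So we may take $\by$ of the form \eqref{eq:khintchine} with $0\leq m\leq1$.

We claim that for every $w$,
\begin{equation} \label{eq:segment}
    (27-18m^2)\,\pr{\by\geq1\mid\bw=w}\leq(2w+m)^2.
\end{equation}
For $w\leq1$ the left side is $0$, unless $w=m=1$, when both sides are $9$. For $w>1$ the conditional probability is $(w-1)/(w-m)$, and
\begin{equation} \label{eq:identity}
\begin{split}
    &(w-m)(2w+m)^2-(27-18m^2)(w-1)\\
    &\quad=(1-m^2)(2w-3)^2(w+3)\\
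    &\qquad+4m^2(w-1)^2(w+2)+m^2(1-m)
\end{split}
\end{equation}
is a sum of nonnegative terms. This proves \eqref{eq:segment}.

The uniform law between $m$ and $w$ has second moment $\big((2w+m)^2+3m^2\big)/12$. Averaging \eqref{eq:segment} and using $8v\leq3$ therefore gives
\begin{equation*}
    (27-18m^2)\,p\leq12v-3m^2\leq(12-8m^2)\,v.
\end{equation*}
Dividing by $3-2m^2>0$ leaves $9p\leq4v$.
\end{proof}

The next bound is due to Ju\v{s}kevi\v{c}ius \cite{Jus}. We use it only for $M=N$.

\begin{lem} \label{lem:bounded}
If $\bz$ is unimodal with mean $0$ and $|\bz|\leq R$, and $0<\zeta<R$, then $\pr{\bz\geq\zeta}\leq\frac{R-\zeta}{R+\zeta}$.
\end{lem}

\begin{proof}
Replacing $\bz$ by $\min(\bz,\zeta)$ if its mode is above $\zeta$, we may take $\bz$ of the form \eqref{eq:khintchine} with $m\leq\zeta$ and $\ex{\bz}\leq0$. Then $|\bw|\leq R$ almost surely, and $\ex{\bw}=2\ex{\bz}-m\leq-m$. A segment puts no mass on $[\zeta,R]$ if $\bw<\zeta$, and mass at most $(R-\zeta)/(R-m)$ otherwise. Markov's inequality for $R+\bw$ gives $\pr{\bw\geq\zeta}\leq(R-m)/(R+\zeta)$. The product of these two bounds is the claim.
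\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $M$ as in Assumption \ref{assm:unimodal}. Let $D=N+1+\lambda^2$ and
\begin{equation} \label{eq:thresholds}
    \kappa=\frac{\lambda\sqrt N}{\sqrt{N+1}+\lambda},\qquad
    \zeta=\sqrt{\frac{M(1+\lambda^2)}{D}-1}.
\end{equation}
Then $f(\lambda)=4/(9(1+\kappa^2))$, and \eqref{eq:range} says that $\kappa>\sqrt{5/3}$. In particular $\lambda>\kappa>1$. Hence $M(1+\lambda^2)-D\geq(N-1)\lambda^2-1>0$, so $\zeta$ is real and positive.

\medskip
{\em Step 1: Pooling.} Consider an outcome for which $\bz_M$ and $t=(\bx-\hex{\bx})/\hstd{\bx}$ are defined and $t\geq\lambda$. The increasing affine map
\begin{equation*}
    \ell(y)=\frac{1}{1+t^2}\left(1+t\,\frac{y-\hex{\bx}}{\hstd{\bx}}\right)
\end{equation*}
satisfies $\ell(\bx)=1$ and $\sum_{i=1}^N\ell(\bx^{[i]})^2=N/(1+t^2)$. Thus the image of the list \eqref{eq:list} under $\ell$ has a mean $\mu$ and a standard deviation $\sigma$ with
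\begin{equation} \label{eq:meansquare}
    \mu^2+\sigma^2\leq\frac1M\left(1+\frac{N}{1+\lambda^2}\right)=\frac{1}{1+\zeta^2}.
\end{equation}
Cauchy--Schwarz gives $\mu+\zeta\sigma\leq1$, that is, $\bz_M=(1-\mu)/\sigma\geq\zeta$. Therefore
\begin{equation} \label{eq:pool}
    P(\lambda)\leq\pr{\bz_M\geq\zeta}.
\end{equation}

\medskip
{\em Step 2: The case $\zeta\geq\kappa$.} Here \eqref{eq:main} follows from \eqref{eq:pool}, \eqref{eq:moments}, and Lemma \ref{lem:vp}. To see when this case occurs, rewrite \eqref{eq:thresholds} as
\begin{equation} \label{eq:compare}
\begin{split}
    D\kappa^2&=N\lambda^2-2\kappa^2\lambda\sqrt{N+1},\\
    D\zeta^2&=N\lambda^2-(N+1-M)(1+\lambda^2).
\end{split}
\end{equation}
If $M=N+1$, then $\zeta>\kappa$ and the proof is complete.

\medskip
{\em Step 3: The case $M=N$ and $\zeta<\kappa$.} Now \eqref{eq:compare} gives $2\kappa^2\sqrt{N+1}<\lambda+1/\lambda$. Squaring and using $\lambda>1$,
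\begin{equation} \label{eq:large}
    4\kappa^4(N+1)<\lambda^2+3\leq D.
\end{equation}
The other $N-1$ standard scores of \eqref{eq:list} sum to $-\bz_N$, so Cauchy--Schwarz gives $\bz_N^2\leq(N-1)(N-\bz_N^2)$. This is Samuelson's bound \cite{Samuelson}, $|\bz_N|\leq R:=\sqrt{N-1}$. By \eqref{eq:thresholds}, $R^2-\zeta^2=N^2/D>0$. Combining \eqref{eq:pool}, Lemma \ref{lem:bounded}, \eqref{eq:large}, and $N\geq2$,
\begin{equation*}
\begin{split}
    P(\lambda)&\leq\frac{R^2-\zeta^2}{(R+\zeta)^2}\leq\frac{N^2}{(N-1)D}\\
    &<\frac{N^2}{4(N^2-1)\kappa^4}\leq\frac{1}{3\kappa^4}.
\end{split}
\end{equation*}
Finally, $\kappa^2>5/3$ gives $4\kappa^4>6\kappa^2>3(1+\kappa^2)$, so $1/(3\kappa^4)<f(\lambda)$.
\end{proof}

\end{document}
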